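# The Generalized Maximum Rank Correlation Estimator: a counterexample, and an elementary proof of a corrected limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geenens and Simar (2005) state that their Generalized Maximum Rank Correlation (GMRC) estimator is root-$n$ consistent and asymptotically normal whenever the link is estimated consistently. This cannot be proved at full strength, because it is false. It fails in a Gaussian linear model, for a Nadaraya–Watson estimator with a polynomially decaying kernel and a slowly vanishing bandwidth. We keep their limit law and their assumptions on the model (with no intercept and a nonsingular Hessian). In place of consistency of the link estimator, we require that the index estimator maximize the known-link criterion to within $o_P(1/n)$. This requirement is necessary and sufficient for the usual linear expansion. The proof is self-contained and uses no symmetrization, chaining or Vapnik–Chervonenkis theory.

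**Key words:** single-index model; rank correlation; U-statistics; counterexample.

## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)\in\mathbf R^p\times\mathbf R$, where
$$Y=g(\beta_0'X)+\varepsilon$$
and the link $g$ is unknown. To fix the scale, write $\beta_\theta=(1,\theta)$ for $\theta\in\Theta\subset\mathbf R^{p-1}$, with $\beta_0=(1,\theta_0)$.

For a monotone link, Han (1987) estimated $\theta_0$ by maximizing a rank correlation, and Sherman (1993) found the limit law. Both allow a more general error structure than ours. Geenens and Simar (2005), henceforth GS, inserted an estimated link into Han's criterion in order to dispense with monotonicity. Their Theorem 3.1 asserts that a limit law of Sherman's form persists.

Every proof of such a law that we know rests on two tools. The first is a maximal inequality for degenerate U-processes, obtained by symmetrization and chaining (Nolan and Pollard (1987), Sherman (1994)). The second is a combinatorial argument showing that the kernels form a Euclidean class. The recent work of Fan et al. (2020) and Fu et al. (2026) follows the same route.

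We show that the theorem of GS is false as stated, and we prove a corrected version without either tool. The smoothness assumption already limits how far ranks move with $\theta$, and hence how many pairs change order. After that, one moment computation and a union bound suffice.

Several ingredients are borrowed. The decomposition of the criterion is Hoeffding's (1948), and the final quadratic argument is Sherman's. Identity (3.3) is a form of the excess-risk formula for ranking; see Clémençon et al. (2008). Bounding inversions by rank displacements is an idea of Diaconis and Graham (1977). A fine grid with a union bound goes back at least to Bahadur (1966), and expanding moments over graphs is classical.

Section 2 defines the estimator, section 3 proves the corrected theorem, section 4 gives the counterexample and section 5 concludes. An appendix rules out some degenerate cases.

## 2 The Generalized Maximum Rank Correlation Estimator

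For a symmetric kernel $k$, write
$$\mathbb U_nk=\binom n2^{-1}\sum_{i<j}k(Z_i,Z_j),\qquad \bar k(z)=Ek(z,Z),\qquad Ek=Ek(Z_1,Z_2),$$
and let $\mathbb P_n$ denote the sample mean. Put $g_\theta(x)=g(\beta_\theta'x)$ and
$$c_\theta(z_1,z_2)=1\{(y_1-y_2)(g_\theta(x_1)-g_\theta(x_2))>0\}.$$
A subscript $\theta_0$ is abbreviated to $0$.

If $g$ were known, one would maximize $T_n^*(\theta)=\mathbb U_nc_\theta$. We set $\tau(z,\theta)=\bar c_\theta(z)$ and $T(\theta)=Ec_\theta$. The feasible criterion $T_n(\theta)$ is $T_n^*(\theta)$ with $g$ replaced by an estimator $\widehat g^{\theta,h}$, and the GMRC estimator $\widehat\theta_n$ maximizes $T_n$ over $\Theta$. GS allow any consistent link estimator. Their example is
$$\widehat g^{\theta,h}(u)=\frac{\sum_iK((u-\beta_\theta'X_i)/h)\,Y_i}{\sum_iK((u-\beta_\theta'X_i)/h)},\tag{2.1}$$
for which they ask only that $h\to0$ and $nh\to\infty$.

## 3 Asymptotic theory

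The assumptions of GS are as follows, with $\nabla_1$ and $\nabla_2$ the gradient and Hessian in $\theta$.

1. The $\varepsilon_i$ are i.i.d.
2. The $X_i$ are i.i.d. and independent of the errors. (i) Their support lies in no proper subspace of $\mathbf R^p$. (ii) Given the other covariates $X^{(-1)}$, the first covariate almost surely has an everywhere positive density.
3. The link is continuous, and constant on no interval.
4. $\Theta$ is compact, with $\theta_0$ in its interior.
5. For a neighborhood $\mathcal N$ of $\theta_0$ and all $z$ in a set of probability one:
   - (i) the second partial derivatives of $\tau(z,\cdot)$ exist on $\mathcal N$;
   - (ii) $\|\nabla_2\tau(z,\theta)-\nabla_2\tau(z,\theta_0)\|\le M(z)\|\theta-\theta_0\|$ on $\mathcal N$, with $EM(Z)<\infty$;
   - (iii) $E\|\nabla_1\tau(Z,\theta_0)\|^2<\infty$;
   - (iv) $E\|\nabla_2\tau(Z,\theta_0)\|<\infty$.
6. $\widehat g^{\theta,h}$ is consistent for $g$.

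We read "subspace" in (2i) as affine subspace, since an intercept would be absorbed by $g$. GS give no mode of convergence in (6). We take convergence in probability, uniformly on compact sets of $(\theta,u)$. Define
$$V=\tfrac12E\nabla_2\tau(Z,\theta_0),\qquad \Delta=E[\nabla_1\tau(Z,\theta_0)\nabla_1\tau(Z,\theta_0)'],\qquad W_n=\sqrt n\,\mathbb P_n\nabla_1\tau(\cdot,\theta_0).$$
The statement of GS presupposes that $V$ is invertible. For the limit law we replace (6) by
$$T_n^*(\widehat\theta_n)\ge\max_\Theta T_n^*-o_P(1/n).\tag{$6^*$}$$

GS reach their conclusion by claiming that (6) implies $T_n-T_n^*=o_P(1/n)$. They observe that the indicator that one given pair is misordered is $o_P(1/n)$. This is true of any indicator tending to zero in probability, and it does not carry over to the average over all pairs.

Condition $(6^*)$ holds if $\widehat g^{\theta,h}$ and $g$ order only $o_P(n)$ pairs differently, uniformly in $\theta$. In particular it holds if both are strictly increasing, in which case $\widehat\theta_n$ is Han's estimator.

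**Theorem 3.1.** *Assume (1)–(5).*

*(a) Under either (6) or $(6^*)$, $\widehat\theta_n$ is consistent.*

*(b) Let $V$ be invertible. Then $(6^*)$ holds if and only if*
$$\sqrt n(\widehat\theta_n-\theta_0)=-V^{-1}W_n+o_P(1),\tag{3.1}$$
*and in that case*
$$\sqrt n(\widehat\theta_n-\theta_0)\xrightarrow{\mathcal L}N(0,V^{-1}\Delta V^{-1}).$$
*Part (b) holds for any $\Theta$-valued sequence $\widehat\theta_n$, including the maximizers of $T_n^*$.*

**Proof.** There are four steps. The letter $C$ denotes constants that may change from line to line, and outer probability is understood where needed. Put $I_\theta(x_1,x_2)=1\{g_\theta(x_1)>g_\theta(x_2)\}$. The appendix derives three facts from (1)–(5):

- **(F1)** $g_\theta(X)$ has no atoms, for any $\theta$.
- **(F2)** $\varepsilon$ has no atoms.
- **(F3)** $P(I_\theta(X_1,X_2)\ne I_0(X_1,X_2))>0$ for $\theta\ne\theta_0$.

### Step 1: consistency

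Let $\xi(v)=E\operatorname{sgn}(v-\varepsilon)$, a nondecreasing function. By (F1),
$$\tau(z,\theta)=P(Y>y)+E[\xi(y-g_0(X))\,I_\theta(x,X)].\tag{3.2}$$
The function $d\mapsto E\xi(\varepsilon+d)$ is odd, and for $d>0$ it equals $P(-d<\varepsilon_1-\varepsilon_2\le d)>0$. Let $\omega(x_1,x_2)$ be its value at $d=|g_0(x_1)-g_0(x_2)|$. Averaging (3.2) over the error gives
$$\ell(x,\theta):=E[\tau(Z,\theta_0)-\tau(Z,\theta)\mid X=x]=E\big[(\omega|I_\theta-I_0|)(x,X)\big]\ge0.\tag{3.3}$$
By (F1) and (F3), $\theta_0$ is therefore the only maximizer of $T$.

**Lemma 3.2.** *Suppose that $\widehat g^{\theta,h}(u)\to G(\theta,u)$ in probability, uniformly on compact sets, where $G$ is continuous and each $G(\theta,\beta_\theta'X)$ has no atoms. Let $T_G(\theta)$ be $T(\theta)$ with $G(\theta,\cdot)$ in place of $g$ in the kernel $c_\theta$. Then $T_G$ is continuous and $\sup_\Theta|T_n-T_G|=o_P(1)$.*

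*Proof.* Fix $\vartheta\in\Theta$ and $\gamma>0$. For $a$ large, with probability at least $1-\gamma$, we have $\|X_1\|,\|X_2\|\le a$ and the two scores $G(\vartheta,\beta_\vartheta'X_i)$ are at least $1/a$ apart. All such pairs keep their order under $G$ throughout a neighborhood of $\vartheta$. With probability tending to one, they have that same order under $\widehat g^{\theta,h}$ throughout the neighborhood.

A bounded U-statistic has variance $O(1/n)$. So, uniformly on the neighborhood, $|T_G-T_G(\vartheta)|\le\gamma$ and $|T_n-T_G(\vartheta)|\le\gamma+o_P(1)$. Finitely many such neighborhoods cover $\Theta$. ∎

Thus $T_n^*$, and under (6) also $T_n$, converges uniformly to the continuous function $T$. Part (a) follows by compactness.

### Step 2: few pairs change order

Take $\mathcal N\subset\Theta$ to be a ball around $\theta_0$ of radius at most one. By (5), the first two derivatives of $\tau(z,\cdot)$ are bounded on $\mathcal N$ by an integrable function of $z$. Averaging over the error gives an integrable $L$, possibly infinite on a null set, such that for $\theta,\vartheta\in\mathcal N$,
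$$E\big[|\tau(Z,\theta)-\tau(Z,\vartheta)|\bigm|X=x\big]\le L(x)\|\theta-\vartheta\|,\qquad \ell(x,\theta)\le L(x)\|\theta-\theta_0\|^2.\tag{3.4}$$
The second bound has no linear term because $\ell(x,\cdot)$ is minimal at $\theta_0$. We may assume that each set $\{L\le a\}$ is bounded: add $\sum_j1\{\|x\|>a_j\}$ to $L$, where $a_j\uparrow\infty$ and $P(\|X\|>a_j)\le2^{-j}$.

Let $R_\theta(x)=EI_\theta(x,X)$ be the population rank of $x$. By (F1), $R_\theta(X)$ is uniform on $[0,1]$. For a compact set $B$ with a chosen point $\vartheta\in B$, define
$$D_B(x)=\sup_{\theta\in B}|R_\theta(x)-R_\vartheta(x)|,$$
$$N_B(x_1,x_2)=1\big\{\theta\mapsto\operatorname{sgn}(g_\theta(x_1)-g_\theta(x_2))\text{ is not constant on }B\big\}.$$
Two points can change order only if their displacements cover the gap between their ranks. So, for any function $A\ge D_B$,
$$N_B(x_1,x_2)\le1\big\{|R_\vartheta(x_1)-R_\vartheta(x_2)|\le2\max(A(x_1),A(x_2))\big\}.\tag{3.5}$$
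Split according to which point has the larger value of $A$, and integrate over the uniform rank of the other. For every $a\ge0$, this gives
$$E\big[N_B;\ \max(A(X_1),A(X_2))\ge a\big]\le8E\big[A(X);\ A(X)\ge a\big].\tag{3.6}$$
In particular, $EN_B\le8ED_B$.

Let $B_\delta\subset\mathcal N$ be the closed ball of radius $\delta$ around $\theta_0$. A *cell* is a compact subset of $B_\delta$ of diameter at most $\delta^3$.

**Lemma 3.3.** *We have $EN_{B_\delta}\le C\delta$. Moreover, uniformly over cells $B$ as $\delta\to0$,*
$$\bar N_B(x)\le C\max(\delta,\delta^2L(x)),\qquad EN_B=o(\delta^2).$$

*Proof.* Subtract (3.2) at $\vartheta$ from (3.2) at $\theta$, with $y=g_0(x)+\varepsilon$. The weight in the resulting expectation is $\xi(\varepsilon+d)$, where $d=g_0(x)-g_0(X)$. Replacing it by $\xi(\varepsilon)$ turns the expectation into $\xi(\varepsilon)(R_\theta(x)-R_\vartheta(x))$.

By (F2), $\xi(\varepsilon)$ is uniform on $[-1,1]$, so $E|\xi(\varepsilon)|=1/2$. Since $\xi$ is monotone, for fixed $d$ the replacement costs
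$$E|\xi(\varepsilon+d)-\xi(\varepsilon)|=|E\xi(\varepsilon+d)|=\omega.$$
Taking absolute values and averaging over $\varepsilon$, we obtain
$$\tfrac12|R_\theta(x)-R_\vartheta(x)|\le L(x)\|\theta-\vartheta\|+E\big[(\omega|I_\theta-I_\vartheta|)(x,X)\big].\tag{3.7}$$

We use this twice. First, on $B_\delta$ the last term is at most $\ell(x,\theta)+\ell(x,\vartheta)\le2\delta^2L(x)$. Hence $D_{B_\delta}\le8\delta L$, which gives the first claim, and $D_B\le6\delta^2L$ for a cell. Then (3.5) yields
$$\bar N_B(x)\le24\delta^2\max(L(x),1/\delta)+P(L(X)>1/\delta),$$
and Markov's inequality gives the second claim.

Next, (3.6) with $A=6\delta^2L$ shows that, for every $a$,
$$E[\omega N_B]\le48\delta^2\big(E[L;L\ge a]+\omega_a(\delta)\,EL\big),$$
where $\omega_a(\delta)$ is the supremum of $\omega$ over pairs in $\{L\le a\}$ with $N_{B_\delta}=1$. Such a pair lies in a fixed bounded set and is tied at some $\theta\in B_\delta$. By uniform continuity, $|g_0(x_1)-g_0(x_2)|\to0$ uniformly over these pairs, so $\omega_a(\delta)\to0$ by (F2). Letting $\delta\to0$ and then $a\to\infty$ gives $E[\omega N_B]=o(\delta^2)$.

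Now use (3.7) again, this time with $|I_\theta-I_\vartheta|\le N_B$:
$$EN_B\le8ED_B\le16\delta^3EL+16E[\omega N_B]=o(\delta^2).\qquad∎$$

### Step 3: the degenerate term

Put $k^\circ(z_1,z_2)=k(z_1,z_2)-\bar k(z_1)-\bar k(z_2)+Ek$, so that
$$\mathbb U_nk=2\mathbb P_n\bar k-Ek+\mathbb U_nk^\circ.\tag{3.8}$$

**Lemma 3.4.** *If $|k|\le1$, $\rho=E|k|$ and $m$ is even, then*
$$E(\mathbb U_nk^\circ)^m\le C_mn^{-m}\big(\rho^{m/4}+n^{-m/8}\big).$$

*Proof.* Expand $E(\sum_{i<j}k^\circ(Z_i,Z_j))^m$. Each term corresponds to a multigraph with $m$ edges and, say, $v$ vertices. There are at most $C_mn^v$ terms with $v$ vertices. A term vanishes if some vertex has degree one, so assume that all degrees are at least two. Then $v\le m$.

Choose a maximal family of pairwise disjoint edges, and let $q$ be its size. Since $|k^\circ|\le4$ and $E|k^\circ|\le4\rho$, independence bounds the term by $4^m\rho^q$. The terms with $q\ge m/4$ thus contribute at most $C_mn^m\rho^{m/4}$.

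By maximality, no edge joins two of the $v-2q$ uncovered vertices, so $2(v-2q)\le m-q$. If $q<m/4$, this gives $v<7m/8$, and these terms contribute at most $C_mn^{7m/8}$. Divide by $\binom n2^m$. ∎

We now show that for every sequence $r_n\to0$, uniformly on $B_{r_n}$,
$$\mathbb U_n(c_\theta-c_0)^\circ=o_P(\|\theta-\theta_0\|^2+1/n).\tag{3.9}$$
We may assume that $r_n\ge n^{-1/2}$. For each $\delta=2^{-j}$ in $[n^{-1/2},2r_n]$, cover $B_\delta$ by at most $C\delta^{-2(p-1)}$ cells. If $\theta$ lies in a cell $B$ with chosen point $\vartheta$, then $|c_\theta-c_\vartheta|\le N_B$. Applying (3.8) to $c_\theta-c_\vartheta$ and to $N_B$ gives
$$|\mathbb U_n(c_\theta-c_0)^\circ|\le|\mathbb U_n(c_\vartheta-c_0)^\circ|+|\mathbb U_nN_B^\circ|+4\mathbb P_n\bar N_B.\tag{3.10}$$

Both $|c_\vartheta-c_0|$ and $N_B$ are at most $N_{B_\delta}$, so they have mean at most $C\delta$. Also $1/n\le\delta^2$. By Lemma 3.4, the first two terms on the right have $m$th moments at most $C_m\delta^{9m/4}$. Taking $m=16p$, each exceeds $\delta^{17/8}$ with probability at most $C\delta^{2p}$.

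For the third term, put $f_B=\bar N_B1\{L\le1/\delta\}$, so that $0\le f_B\le C\delta$. Markov's inequality for $\exp(n\mathbb P_nf_B/(C\delta))$, together with $e^v\le1+2v$ on $[0,1]$, gives
$$P\big(\mathbb P_nf_B>2EN_B+\delta^{17/8}\big)\le\exp(-n\delta^{9/8}/C)\le\exp(-\delta^{-7/8}/C)=O(\delta^{2p}).$$
The rest of $\mathbb P_n\bar N_B$ is at most $C\delta^2\,\mathbb P_n[L1\{L>1/(2r_n)\}]$. This last average depends on neither $B$ nor $\delta$, and its mean tends to zero.

Summed over all cells and all $\delta$, the exceptional probabilities total $O(r_n^2)$. Since $EN_B=o(\delta^2)$, the right side of (3.10) is $\delta^2o_P(1)$, uniformly in $B$ and $\delta$. For a given $\theta$, choose the smallest dyadic $\delta\ge\max(\|\theta-\theta_0\|,n^{-1/2})$. This proves (3.9).

### Step 4: asymptotic normality

Since $\theta_0$ maximizes $T$, we have $E\nabla_1\tau(Z,\theta_0)=0$, and the invertible matrix $V$ is negative definite. Hence $W_n\xrightarrow{\mathcal L}N(0,\Delta)$.

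Write $t=\theta-\theta_0$. The second-order Taylor expansion of $\tau(z,\cdot)$ has remainder at most $CM(z)\|t\|^3$. Insert it in (3.8), and use (3.9) and the law of large numbers. Uniformly on shrinking balls,
$$T_n^*(\theta)-T_n^*(\theta_0)=t'Vt+2t'W_n/\sqrt n+o_P(\|t\|^2+1/n).$$
Put $\widetilde\theta_n=\theta_0-V^{-1}W_n/\sqrt n$ and $e_n=\widehat\theta_n-\widetilde\theta_n$. If $\widehat\theta_n$ is consistent, completing the square gives
$$T_n^*(\widehat\theta_n)-T_n^*(\widetilde\theta_n)=e_n'Ve_n+o_P(\|e_n\|^2+1/n).\tag{3.11}$$
Under $(6^*)$, consistency holds by Step 1 and the left side is at least $-o_P(1/n)$. So $\|e_n\|^2=o_P(1/n)$, which is (3.1), and the limit law follows.

Conversely, (3.1) makes (3.11) equal to $o_P(1/n)$. An exact maximizer of $T_n^*$ also satisfies (3.1), by what was just proved. Subtracting the two instances of (3.11) gives $(6^*)$. $\square$

## 4 Assumption (6) is not sufficient

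**Theorem 4.1.** *Let $X^{(1)},X^{(2)},\varepsilon$ be independent standard normal variables, $g(u)=u$, $\theta_0=1$ and $\Theta=[0,2]$. Then (1)–(5) hold and $V<0$.*

*Use (2.1) with $K(v)=\frac2\pi(1+v^2)^{-2}$. For every positive sequence $a_n\to0$, there are bandwidths with $h\to0$ and $nh\to\infty$ such that*
$$P(|\widehat\theta_n-\theta_0|\le a_n)\to0.$$
*For these bandwidths, $\widehat g^{\theta_0,h}$ is consistent for $g$. Furthermore, a data-based positive multiple of $\widehat g^{\theta,h}$, which yields the same $T_n$, satisfies (6) on all of $\Theta$.*

With $a_n=n^{-1/4}$, we get $\sqrt n|\widehat\theta_n-\theta_0|\to\infty$ in probability. So the theorem of GS fails whether (6) is required only at $\theta_0$ or uniformly in $\theta$.

**Proof.** *The assumptions.* Let $\sigma_\theta=\sqrt{1+\theta^2}$. The correlation between $Y$ and $\beta_\theta'X$ is
$$r(\theta)=\frac{1+\theta}{\sqrt3\,\sigma_\theta}=\sqrt{2/3}\,\cos(\arctan\theta-\pi/4),$$
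so $r'(1)=0$ and $r''(1)<0$. With $\Phi_2$ the standard bivariate normal distribution function and $a=\beta_\theta'x/\sigma_\theta$,
$$\tau(z,\theta)=\Phi_2\big(a,y/\sqrt3;r(\theta)\big)+\Phi_2\big(-a,-y/\sqrt3;r(\theta)\big).$$
The derivatives of $\Phi_2$ up to order three are bounded for $|r|\le\sqrt{2/3}$. The first three $\theta$-derivatives of $\tau$ are therefore $O(1+\|x\|^3)$, which gives (5). Assumptions (1)–(4) are clear. Since $T(\theta)=\frac12+\frac1\pi\arcsin r(\theta)$, we have $2V=T''(1)<0$.

*A fixed bandwidth.* Fix $h>0$. The summands in (2.1) are Lipschitz in $(\theta,u)$ with integrable constants, so the law of large numbers holds uniformly on compact sets. Thus $\widehat g^{\theta,h}(u)$ converges, uniformly on such sets, to
$$G_h(\theta,u)=\sqrt3\,r(\theta)\,\psi_{h/\sigma_\theta}(u/\sigma_\theta),\qquad \psi_b(a)=\frac{\int(a-bv)\varphi(a-bv)K(v)\,dv}{\int\varphi(a-bv)K(v)\,dv},$$
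where $\varphi$ is the standard normal density. The function $\psi_b(a)$ is jointly continuous for $b\ge0$ and real analytic in $a$, and $\psi_0(a)=a$.

For $b>0$ and $A\sim N(0,1)$,
$$\psi_b(a)=\frac{E[A\,K((a-A)/b)]}{E[K((a-A)/b)]}.$$
Pairing $A$ with $-A$ shows that $\psi_b(a)>0$ for $a>0$. As $a\to\infty$, the ratio $K((a-A)/b)/K(a/b)$ tends to one and is bounded by $4(1+A^2/b^2)^2$. Hence $\psi_b(a)\to EA=0$. So $\psi_b$ reverses the order of a nonempty open set of pairs. Being analytic and nonconstant, it has countable level sets.

By Lemma 3.2, $T_n$ converges uniformly to the continuous function $T_{G_h}(\theta)=\Lambda(r(\theta),h/\sigma_\theta)$, where
$$\Lambda(r,b)=E\,\Phi\!\left(\frac{r\,(A_1-A_2)\operatorname{sgn}(\psi_b(A_1)-\psi_b(A_2))}{\sqrt{2(1-r^2)}}\right).$$
Here $A_1,A_2$ are independent standard normal variables and $\Phi$ is their distribution function. The function $\Lambda$ is Lipschitz in $r\in[0,\sqrt{2/3}]$, uniformly in $b$. It is continuous in $b\ge0$ by dominated convergence. Because of the reversed pairs, $\lambda(b):=\Lambda(r(1),b)$ satisfies $\lambda(b)<\lambda(0)$ for all $b>0$.

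*Arbitrarily small bandwidths give a bias.* Given $b_0>0$, choose $c>0$ with $\lambda(b_0)+cb_0<\lambda(0)$. Let $b^*$ minimize $\lambda(b)+cb$ on $[0,b_0]$. Then $b^*>0$, and
$$\lambda(b)\ge\lambda(b^*)+c(b^*-b)\qquad\text{for }0\le b\le b^*.$$
Take $h=\sqrt2\,b^*$. As $t\downarrow0$, we have $h/\sigma_{1+t}=b^*(1-t/2)+O(t^2)$ and $r(1+t)=r(1)+O(t^2)$. Therefore
$$T_{G_h}(1+t)\ge T_{G_h}(1)+cb^*t/2-O(t^2),$$
so $\theta_0=1$ does not maximize $T_{G_h}$. With probability tending to one, some fixed neighborhood of $1$ then contains no maximizer of $T_n$.

*Letting the bandwidth vanish.* Choose such bandwidths $h_k\to0$, with neighborhoods $[1-\gamma_k,1+\gamma_k]$. Choose $n_1<n_2<\cdots$ so that for all $n\ge n_k$:

- $a_n\le\gamma_k$ and $nh_k\ge k$;
- with probability at least $1-1/k$, the criterion with bandwidth $h_k$ has no maximizer within $\gamma_k$ of $1$, and $|\widehat g^{\theta,h_k}(u)-G_{h_k}(\theta,u)|\le1/k$ on $\Theta\times[-k,k]$.

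Use $h=h_k$ for $n_k\le n<n_{k+1}$. Then $P(|\widehat\theta_n-1|\le a_n)\to0$. Moreover, in probability and uniformly on compact sets,
$$\widehat g^{\theta,h}(u)\to\kappa_\theta u,\qquad \kappa_\theta=\frac{1+\theta}{1+\theta^2}\ge\frac35,\qquad\kappa_1=1.$$
The least squares slope $\widehat\kappa_\theta$ of $Y$ on $\beta_\theta'X$ converges uniformly to $\kappa_\theta$. Hence $\widehat g^{\theta,h}/\max(\widehat\kappa_\theta,1/2)$ satisfies (6). $\square$

## 5 Conclusion

The consistency claim of GS holds when (6) is locally uniform, but their root-$n$ claim does not. Under (1)–(5) with $V$ invertible, their limit law is valid once (6) is replaced by $(6^*)$. The two elementary Lemmas 3.3 and 3.4 then take the place of U-process theory.

Two limitations remain. First, we have not verified $(6^*)$ for any unconstrained kernel estimator, and Theorem 4.1 does not exclude good behavior for other kernels or bandwidths. Second, assumption (5) is stronger than GS suggest. The appendix shows that it excludes every link that attains its minimum, including the link $u^2$ of their first simulation. Our proof never uses monotonicity, but we know of no nonmonotone link satisfying (1)–(5).

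## APPENDIX

We prove (F1)–(F3). Put $U=\beta_0'X$ and $W=X^{(2)}$. By (2), $W$ is not constant and $U$ has a positive conditional density $f(\cdot\mid W)$. Changing the sign of this covariate if necessary, we assume that $P(W>0)>0$.

Move only the first coordinate of $\theta$, by an amount $s$, and write $H_s=g(U+sW)$. For a point with index $u$, second covariate $w$, error $e$ and response $y=g(u)+e$, the function $\tau$ becomes
$$\tau(s)=P\big(Y<y,\,H_s<g(u+sw)\big)+P\big(Y>y,\,H_s>g(u+sw)\big).$$
By (5i), it is differentiable on a fixed interval $(-s_0,s_0)$ for almost every $(u,w,e)$. Here $u$ carries Lebesgue measure, while $w$ and $e$ carry the laws of $W$ and $\varepsilon$.

**Proof of (F1).** By (2ii), it suffices to show that each level set $A=\{g=c\}$ is Lebesgue null. Suppose that one is not. Translation is continuous in $L^1_{\rm loc}$, so $s\mapsto1\{H_s=c\}$ is continuous in probability. Thus $P(H_0=H_s=c)>0$ for $0\le s<s_1$, for some $s_1\in(0,s_0]$.

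By (3), $A$ is closed and has empty interior. So for $a\in A$ and $w>0$, the set $(a-s_1w,a)\setminus A$ is open and nonempty. We can therefore choose $(u,w,e)$ with $u$ in this set, $\tau$ differentiable, and $P(\varepsilon\le e)P(\varepsilon\ge e)>0$. Let $s^*\in(0,s_1)$ be the first $s>0$ for which $u+sw\in A$.

Suppose that $g(u)>c$; the other case is symmetric. As $s\uparrow s^*$, $g(u+sw)$ tends to $c$ strictly from above. The indicators of $\{H_s<g(u+sw)\}$ and $\{H_s>g(u+sw)\}$ then converge in probability to those of $\{H_{s^*}\le c\}$ and $\{H_{s^*}>c\}$. Hence
$$\tau(s^*-)-\tau(s^*)=P(Y<y,H_{s^*}=c)\ge P(H_0=H_{s^*}=c)\,P(\varepsilon\le e)>0,$$
which contradicts the continuity of $\tau$.

**Proof of (F2).** Relations (3.2)–(3.6) use neither (F2) nor (F3). If $q=P(\varepsilon_1=\varepsilon_2)>0$, then $\omega(x,X)\ge q$ almost surely, so
$$q\,|R_\theta(x)-R_0(x)|\le\ell(x,\theta)\le L(x)\|\theta-\theta_0\|^2.$$
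By (3.6), $EN_{B_\delta}=O(\delta^2)$.

On the other hand, a pair with $|U_1-U_2|\le\delta|W_1-W_2|$ is tied somewhere in $B_\delta$, and almost surely it is not tied at $\theta_0$. Lebesgue's differentiation theorem and Fatou's lemma give
$$\liminf_{\delta\to0}\delta^{-1}EN_{B_\delta}\ge2E\big[|W_1-W_2|\,f(U_1\mid W_2)\big]>0,$$
a contradiction.

**The link attains no minimum.** Suppose that $g$ is minimal at $u^*$. By (F2) and Fubini's theorem, we can fix $w>0$ and $e_1<e_2$ with $P(e_1<\varepsilon<e_2)>0$ such that, for almost every $u$, the functions $\tau$ for $(u,w,e_1)$ and $(u,w,e_2)$ are both differentiable. Up to an additive constant, half their difference is
$$Q(s)=P\big(e_1<Y-g(u)<e_2,\ H_s<g(u+sw)\big).$$
Write $u=u^*-s^*w$. Since $Q\ge0$ and $Q(s^*)=0$, we have $Q(s^*+\gamma)=o(\gamma)$ for almost every small $s^*$.

By continuity of $g$, there are $q>0$ and an open interval $J\ni u^*$ such that $P(e_1<Y-g(u)<e_2\mid X)\ge q$ whenever $u,U\in J$. By (3), there are $\gamma_k\downarrow0$ such that the maximum of $g$ on $[u^*,u^*+\gamma_kw]$ is attained at the right endpoint. With (F1), for $u\in J$,
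$$Q(s^*+\gamma_k)\ge q\,P\big(U\in J,\ 0<U+(s^*+\gamma_k)W-u^*<\gamma_kw\big).$$

Given $W$, the last condition confines $U$ to an interval of length $\gamma_kw$, within $O(\gamma_k)$ of $u^*-s^*W$. For almost every $s^*$, that point is a Lebesgue point of $1_Jf(\cdot\mid W)$, almost surely on $\{W\ne0\}$. By Fatou's lemma,
$$\liminf_k\frac{Q(s^*+\gamma_k)}{\gamma_k}\ge qw\,E\big[f(u^*-s^*W\mid W);\ W\ne0,\ u^*-s^*W\in J\big].$$
The right side is positive for small $s^*$, a contradiction.

**Proof of (F3).** Suppose that $I_\theta=I_0$ almost surely for some $\theta\ne\theta_0$. Then $R_\theta(X)=R_0(X)$ almost surely. Let $F_\theta$ be the distribution function of $g_\theta(X)$, which is continuous by (F1). By (2ii) and continuity,
$$F_\theta(g(u+a))=F_0(g(u))\quad\text{for all }u,$$
for almost every value $a$ of $(\theta-\theta_0)'X^{(-1)}$.

By (2i), there are two such values $a_1\ne a_2$. Thus $F_0(g(v-a_1))=F_0(g(v-a_2))$ for all $v$. Since $U$ has a positive density and $g$ is continuous, $F_0$ is strictly increasing on the range of $g$. So $g$ is periodic and attains its minimum, which we have just excluded. $\square$

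## References

[1] Bahadur R.R. (1966). A note on quantiles in large samples, Ann. Math. Statist., 37, 577-580.

[2] Clémençon S., Lugosi G. and Vayatis N. (2008). Ranking and empirical minimization of U-statistics, Ann. Statist., 36, 844-874.

[3] Diaconis P. and Graham R.L. (1977). Spearman's footrule as a measure of disarray, J. Roy. Statist. Soc. B, 39, 262-268.

[4] Fan Y., Han F., Li W. and Zhou X.-H. (2020). On rank estimators in increasing dimensions, J. Econometrics, 214, 379-412.

[5] Fu Z., Wang M.-C., Du Y. and Zhu Y. (2026). Rank-based estimation of U-shaped biomarker risk curves and critical points for time-to-event outcomes, arXiv:2607.19280.

[6] Geenens G. and Simar L. (2005). Index coefficients estimation in single-index models: the Generalized Maximum Rank Correlation estimator, IAP Statistics Network, Technical Report 0560.

[7] Han A.K. (1987). Non-parametric analysis of a generalized regression model, J. Econometrics, 35, 303-316.

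[8] Hoeffding W. (1948). A class of statistics with asymptotically normal distribution, Ann. Math. Statist., 19, 293-325.

[9] Nolan D. and Pollard D. (1987). U-processes: rates of convergence, Ann. Statist., 15, 780-799.

[10] Sherman R.P. (1993). The limiting distribution of the maximum rank correlation estimator, Econometrica, 61, 123-137.

[11] Sherman R.P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators, Ann. Statist., 22, 439-459.
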